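# Flows with Minimum Quantities: Dual Approximation and Weighted Nowhere-Zero Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network with minimum quantities, each edge carries either no flow or an amount between a given lower bound and its capacity. The resulting maximum flow problem has no polynomial time approximation algorithm unless P = NP. For the generalized assignment problem, Krumke and Thielen met the same obstacle with dual approximation, which allows the bounds to be violated by some factor. We study how large this factor must be in a network with $m$ edges.

In general, it is polynomial. A factor $O(m^2)$ suffices, whereas $m^{1-\epsilon}$ is NP-hard to achieve in undirected networks, and $m^{o(1)}$ is impossible in directed networks under the Exponential Time Hypothesis.

A small amount of redundancy changes the answer for undirected networks. Call a network *$\delta$-redundant* if every cut through an edge of minimum quantity $q$ has capacity at least $\delta q$, where no edge is counted with more than $q$. Every instance can be assumed to be 2-redundant. For each fixed $\delta>2$, we give a randomized polynomial time algorithm that respects all capacities, attains any fixed fraction below one of the maximum flow value, and violates the minimum quantities by a factor $O(\log^9 m)$. A constant factor is NP-hard to achieve for every $\delta$.

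Our main theorem also yields a weighted version of the classical theorems on nowhere-zero flows. If no edge has more than $1/\delta$ of the weight of a cut containing it, then some circulation agrees in absolute value with all edge weights up to a factor $\beta$. For fixed $\delta>2$, the best possible $\beta$ lies between $\Omega(\log m)$ and $\log m\,(\log\log m)^{O(1)}$. For $\delta=2$, it lies between $\Omega(m/\log m)$ and $m$.

*Keywords:* minimum quantities, network flows, nowhere-zero flows, approximation algorithms, computational complexity

## 1. Introduction

A minimum quantity expresses that a resource is either left idle or used to at least a given extent. Such constraints easily destroy approximability. Krumke and Thielen [1] showed this for the generalized assignment problem with minimum quantities (GAP-MQ). They also found a remedy: if the number of bins is fixed and the instance has some slack, measured by a parameter $\delta$, then the optimal profit can be attained with a bounded violation of the constraints.

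Network flows are the other main setting in which minimum quantities have been studied, and they are inapproximable as well [2, 3]. We ask whether the same remedy works for them.

**Definition 1 (Maximum Flow with Minimum Quantities (MF-MQ)).**

INSTANCE: A directed or undirected graph $G=(V,E)$ with $n$ vertices and $m$ edges, distinct vertices $s,t$, and for each edge $e$ an integer capacity $u_e\ge 1$ and an integer minimum quantity $0\le q_e\le u_e$.

TASK: Find an $s$-$t$-flow $f$ of maximum value such that $f_e=0$ or $q_e\le |f_e|\le u_e$ for each edge $e$.

Graphs have no loops, but may have parallel edges. In a directed network, $f\ge0$. In an undirected network, each edge has a reference direction, and a negative value means flow against it. Flows may contain cycles, and our algorithms make use of this. We allow rational data when convenient, since they can be scaled to integers. For $X\subseteq V$, the cut $\partial X$ consists of the edges with exactly one end in $X$.

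A flow is *$\beta$-feasible* if $f_e=0$ or $q_e/\beta\le|f_e|\le u_e$ for each edge. An *$(\alpha,\beta)$-approximation algorithm* returns a $\beta$-feasible flow of value at least $\mathsf{OPT}/\alpha$, where $\mathsf{OPT}$ refers to flows that satisfy all constraints strictly.

The definition in [1] also allows capacities to be exceeded by the factor $\beta$. Dividing such a flow by $\beta$ gives an $(\alpha\beta,\beta^2)$-approximation in our sense, so the two notions are polynomially related. Our randomized algorithms are always correct and run in expected polynomial time.

Let $\nu\ge\mathsf{OPT}$ be the maximum flow value when minimum quantities are ignored. We assume $\nu>0$. The network $G^+$ is obtained by adding a *return edge* from $t$ to $s$ with capacity $\nu$ and minimum quantity zero. The following parameter plays the role of the slack in [1].

**Definition 2.** An undirected network is *$\delta$-redundant* if
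$$\sum_{e'\in\partial X}\min\{u_{e'},q_e\}\ \ge\ \delta q_e\qquad\text{for every cut }\partial X\text{ and every }e\in\partial X .$$
An instance of MF-MQ is $\delta$-redundant if $G^+$ is.

If all capacities and minimum quantities are equal, this is $\delta$-edge-connectivity of each component. We will see that 2-redundancy can always be assumed.

### 1.1. Previous Work

Minimum cost flows with minimum quantities were studied in [2, 4]. For directed MF-MQ, Thielen and Westphal [3] excluded every approximation ratio unless P = NP. They gave a $(2-1/\lambda)$-approximation for the case that all minimum quantities equal $\lambda$. For assignment problems with unit sizes, see the tight approximation for seminar assignment by Bar-Noy and Rabanca [5] and the work of Arulselvan et al. [6] on matchings with lower quotas. We are not aware of dual approximation results for general networks with arbitrary minimum quantities.

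Circulations that stay away from zero are a classical subject in graph theory. Jaeger [7] proved that every bridgeless graph has a circulation with all absolute values in $[1,7]$, and Seymour [8] improved this to $[1,5]$. Jaeger et al. [9] showed that arbitrary prescribed values, rather than zero, can be avoided by group-valued flows in 3-edge-connected graphs. Chandrasekaran et al. [10] considered nowhere-zero flows with costs. In all these results, the permitted range is the same on every edge. Here, the ranges may lie at arbitrarily many scales.

We use several known ideas:

- Covering the edges by complements of spanning trees is due to Jaeger [7].
- The use of thin trees to construct nowhere-zero flows is due to Goddyn [11].
- Chekuri and Shepherd [12] combine minimal sets of small boundary with splitting off in order to handle local connectivity.
- The hashing argument in Section 3 is due to Marx [13].
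- The recursive networks in Sections 5 and 6 follow the pattern of the well-known diamond graphs.

### 1.2. Our Contribution

Table 1 summarizes our results. The main one is that the violation needed in undirected networks drops from polynomial to polylogarithmic as soon as the redundancy exceeds two by a constant.

| | directed | undirected, $\delta=2$ | undirected, fixed $\delta>2$ |
|---|---|---|---|
| achievable $\beta$ | $O(m)$ | $O(m^2)$, randomized | $O(\log^9 m)$, randomized |
| excluded $\beta$ | $m^{o(1)}$ | $m^{1-\epsilon}$ | $(\log m)^c$ for some $c>0$ |
| assumption | ETH | P ≠ NP | NP ⊄ QP |
| weighted nowhere-zero flows | | $\Omega(m/\log m)$ to $m$ | $\Omega(\log m)$ to $\log m\,(\log\log m)^{O(1)}$ |

Table 1: Overview. The algorithms attain any fixed $\alpha>1$, and the hardness results hold even for $\alpha=\beta$. ETH is the Exponential Time Hypothesis, and QP is deterministic quasi-polynomial time.

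The algorithm for $\delta>2$ rests on a structural result (Theorem 7): in such a network, any vector of edge values can be moved away from zero on all edges at once by adding a circulation that respects the capacities. Applied to the zero vector, this gives a weighted counterpart of the theorems of Jaeger and Seymour (Theorem 11). Unlike in the unweighted case, a logarithmic factor is unavoidable.

## 2. General Undirected Networks

An edge $e$ satisfies the condition of Definition 2 with $\delta=2$ exactly if the other edges of each cut through $e$ have total capacity at least $q_e$. By the max-flow min-cut theorem, this means that there is a circulation $h^e$ with
$$|h^e|\le u\qquad\text{and}\qquad h^e_e=q_e. \tag{1}$$
A feasible flow that uses $e$ yields such a circulation in $G^+$, by closing it through the return edge and scaling it. We may therefore repeatedly delete edges that fail the condition, updating $\nu$ each time, without changing $\mathsf{OPT}$. The remaining instance is 2-redundant.

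**Definition 3.** A *$\beta$-repair* of a vector $g\in\mathbb Q^E$ is a circulation $h$ with $|h_e|\le u_e$ and $|g_e+h_e|\ge q_e/\beta$ for every edge $e$.

**Lemma 1.** *Let $0<\gamma<1/2$. From a $\beta$-repair of one polynomial time computable vector in $G^+$, we obtain a $(\beta/\gamma)$-feasible flow of value at least $(1-2\gamma)\nu$.*

**Proof.** Let $g$ be a flow of value $\nu$, closed to a circulation in $G^+$. Let $h$ be a $\beta$-repair of $\frac{1-\gamma}{\gamma}g$, and put $f:=(1-\gamma)g+\gamma h$. Then $\gamma q_e/\beta\le|f_e|\le u_e$ for all $e$. The return edge carries at least $(1-\gamma)\nu-\gamma\nu$. □

**Theorem 2.** *In a 2-redundant network with at most $m$ edges of positive minimum quantity, every vector has an $m$-repair, and a $4m^2$-repair can be found in randomized polynomial time. Hence, undirected MF-MQ has a randomized polynomial time $(\frac1{1-2\gamma},\frac{4m^2}{\gamma})$-approximation algorithm for $0<\gamma<1/2$.*

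**Proof.** Ball's plank theorem [14] states the following. For linear functionals $\varphi_1,\dots,\varphi_m$ of norm one on a finite-dimensional normed space and reals $c_1,\dots,c_m$, some $x$ of norm at most one satisfies $|\varphi_i(x)-c_i|\ge1/m$ for all $i$.

Give the space of circulations the norm $\max_e|h_e|/u_e$. By (1), the functional $h\mapsto h_e$ has norm at least $q_e$. This proves the first claim.

For the algorithm, let $h:=\sum_{e:q_e>0}\lambda_eh^e$, where the $\lambda_e$ are independent and uniform in $\{i/(2m^2):i=1,\dots,2m\}$. Then $|h|\le u$. If all coefficients except $\lambda_e$ are fixed, the $2m$ possible values of $g_e+h_e$ are spaced $q_e/(2m^2)$ apart. At most one of them has absolute value below $q_e/(4m^2)$. Thus, $h$ is a $4m^2$-repair with probability at least $1/2$, and we repeat until it is one. □

Our polynomial lower bounds all use the same gadget. Fix integers $U>M\ge2$. Let
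$$p_0:=M,\qquad p_{i+1}:=p_i+\lfloor p_i/M\rfloor ,$$
and let $N$ be the first index with $p_N\ge U$. Then $N=O(M\log U)$. Put $W:=p_N-p_0$.

A *ramp of width $\omega$ from $a$ to $b$* has a *main path* on new vertices. The $2N+1$ edges of this path have minimum quantities $p_0,p_1,\dots,p_N,\dots,p_1,p_0$, and capacities $\omega$ times as large. The middle edge is the *peak*.

The first $N$ inner vertices of the path have the *port* $a$, and the last $N$ have the port $b$. Each inner vertex is joined to its port by a *side edge* of minimum quantity zero. If the vertex lies between edges of minimum quantities $p_i$ and $p_{i+1}$, its side edge has capacity $\omega(p_{i+1}-p_i)$.

The *standard flow with factor $\lambda$* sends $p_0+\lambda(p_i-p_0)$ along each path edge of minimum quantity $p_i$, and the side edges make up the differences. It moves $\lambda W$ units from $a$ to $b$, while $p_0$ units enter and leave at the ends of the main path. It satisfies all bounds if $1\le\lambda\le\omega$.

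**Lemma 3.** *If $\beta<M/\omega$, then a $\beta$-feasible flow has the same sign (positive, zero, or negative) on all edges of the main path of a ramp.*

**Proof.** The flows on adjacent edges of minimum quantities $p_i$ and $p_{i+1}$ differ by at most $\omega p_i/M<p_i/\beta$. Each of them is zero or has absolute value at least $p_i/\beta$. □

**Theorem 4.** *Let $0<\epsilon<1$. Unless P = NP, undirected MF-MQ has no polynomial time $(m^{1-\epsilon},m^{1-\epsilon})$-approximation algorithm, even on 2-redundant instances with polynomially bounded data.*

**Proof.** Take a 3-SAT formula with $k$ clauses of three literals each. Let $M:=k^{\lceil2/\epsilon\rceil}$ and $U:=20kM^2$, and create vertices $s=v_0,v_1,\dots,v_k=t$.

For each literal in clause $j$, add a ramp of width 5. It leads from $v_{j-1}$ to $v_j$ if the literal is positive, and from $v_j$ to $v_{j-1}$ otherwise. For each variable, concatenate the main paths of its ramps to a cycle. We have $m=O(kM\log M)$, so $m^{1-\epsilon}<M/5$ for large $k$.

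Suppose that the formula has a satisfying assignment. In a clause with $\tau\in\{1,2,3\}$ true literals, use the standard flow with factor $(6-\tau)/\tau\in\{5,2,1\}$ for the true literals, and with factor 1 for the others. Then negate the flow on all ramps of false variables. Each clause now moves
$$\big((6-\tau)-(3-\tau)\big)W=3W$$
units from $v_{j-1}$ to $v_j$. Hence, $\mathsf{OPT}\ge3W\ge57kM^2$.

Now suppose that the formula is unsatisfiable, and let $f$ be $\beta$-feasible with $\beta<M/5$. By Lemma 3, $f$ has constant sign on each variable cycle. Set a variable to true if this sign is positive, and let $j$ be an unsatisfied clause.

Let $X$ consist of $v_0,\dots,v_{j-1}$ and all inner ramp vertices with one of these as their port. The only peaks in $\partial X$ belong to clause $j$, and none of them carries flow out of $X$. All other edges of $\partial X$ are first or last edges of main paths. There are at most $6k$ of these, each of capacity $5M$. Thus, $f$ has value at most $30kM$.

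The two bounds differ by a factor of more than $M$, so the algorithm would decide satisfiability. Deleting useless edges first makes the instance 2-redundant. □

By Lemma 1 and the first part of Theorem 2, the computable number $\nu\ge\mathsf{OPT}$ is always attained within a factor of 2 by a $4m$-feasible flow. Unless P = NP, no gap reduction can therefore raise the exponent in Theorem 4 above one.

## 3. Directed Networks

Flows in a directed network cannot cancel, which makes the upper bound simple.

**Theorem 5.** *For $0<\gamma<1$, directed MF-MQ has a polynomial time $(\frac1{1-\gamma},\frac m\gamma)$-approximation algorithm.*

**Proof.** Repeatedly delete an arc $e$ for which $G^+$ has no circulation $0\le h^e\le u$ with $h^e_e\ge q_e$, and update $\nu$. This does not change $\mathsf{OPT}$. Then let $g$ be a flow of value $\nu$, and return $(1-\gamma)g+\frac\gamma m\sum_eh^e$, restricted to $G$. □

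**Theorem 6.** *Under the Exponential Time Hypothesis, directed MF-MQ has no polynomial time $(m^{o(1)},m^{o(1)})$-approximation algorithm.*

**Proof.** Under this hypothesis, there is no constant $C$ such that, for every fixed $k$, cliques of size $k$ in graphs with $n_0$ vertices can be detected in time $O(n_0^C)$ (cf. [15]). Fix $k\ge2$ and a graph on $\{1,\dots,n_0\}$. Let $\beta:=\lceil n_0^{1/k}\rceil$ and $P:=k\beta^2\lceil\log_2n_0\rceil+1$.

We first build a monotone formula in variables $z_{i,x}$, where $1\le i\le k$ and $x$ is a vertex:
$$\Psi:=\bigwedge_{p}\ \bigvee_{r\in\mathbb Z_p^k}\ \bigwedge_{i<j}\ \bigvee_{\substack{x,y\text{ adjacent}\\ x\equiv r_i,\ y\equiv r_j\ (\mathrm{mod}\ p)}}(z_{i,x}\wedge z_{j,y}).$$
Here, $p$ ranges over the first $P$ primes, which are at most $P^2$. The size $S$ of $\Psi$ is at most $n_0^{7+o(1)}$. A clique satisfies $\Psi$ with one true variable for each $i$.

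Conversely, suppose that $\Psi$ is satisfied and that each list $L_i:=\{x:z_{i,x}\text{ is true}\}$ has at most $\beta$ elements. The product of all positive differences within the lists is at most $n_0^{k\beta^2}$, so one of our primes divides none of them. For this prime, each residue class contains at most one element of each list. The satisfied term for this prime then specifies a clique.

Now represent $\Psi$ as a directed series-parallel graph from $s$ to $t$. Conjunctions are series compositions, disjunctions are parallel compositions, and an empty disjunction is a pair of unconnected terminals. Each edge corresponds to an occurrence of a variable. Let $M:=\beta+1$ and $U:=4SM^2$, and construct a network as follows.

- Replace each edge $(a,b)$ by a ramp of width 1 from $a$ to $b$, directed along its standard flow, and a *back arc* $(b,a)$ of capacity $W$.
- For each variable $z_{i,x}$, concatenate the main paths of its ramps to a path from a vertex $c_i$ to a vertex $c_i'$.
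- For each $i$, add one arc $(c_i',c_i)$ of capacity $M$.

The back arcs and the arcs $(c_i',c_i)$ have minimum quantity zero. For large $n_0$, we have $m\le n_0^8$.

If there is a clique, use the standard flow with factor 1 on the ramps of its $k$ variables. Their occurrences contain an $s$-$t$-path. For each of these ramps off that path, return $W$ units through the back arc. This gives $\mathsf{OPT}\ge W>2SM^2$.

If there is no clique, consider a $\beta$-feasible flow. By Lemma 3, the path of a variable carries flow either everywhere or nowhere. Call the variable true in the first case. The arc $(c_i',c_i)$ allows at most $\beta$ true variables for each $i$, so $\Psi$ is false.

By induction on the formula, the series-parallel graph has a vertex set containing $s$ but not $t$ that no edge enters and that only edges of false variables leave. Add all inner ramp vertices whose port lies in this set. No back arc leaves the resulting set, and the peaks leaving it carry no flow. Only first and last arcs of main paths remain, so the flow value is at most $2SM$.

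Thus, a $(\beta,\beta)$-approximation detects cliques, and $\beta\ge m^{1/(8k)}$. An algorithm as in the theorem would do so for every fixed $k$ and all large $n_0$, with a running time exponent independent of $k$. □

## 4. Undirected Networks with Redundancy

We need two standard tools. For a graph with nonnegative edge weights, $d(X)$ denotes the weight of $\partial X$.

*Thin trees.* Let $\theta=\theta(n)\ge1$ have the following property: every weighted graph on at most $n$ vertices in which all cuts have weight at least 1 has a spanning tree $T$ with $|T\cap\partial X|\le\theta\,d(X)$ for all $X$.

Anari and Oveis Gharan [16] proved that one can take $\theta=(\log\log n)^{O(1)}$. For $\theta=O(\log n)$, such a tree can be sampled in polynomial time with high probability. Indeed, sample each edge with expected multiplicity $C\log n$ times its weight. By Karger's theorem [17], all cuts are within a factor of 2 of their expectations for a suitable constant $C$, so any spanning tree of the sample will do.

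*Splitting off* (Mader [18]; see Frank [19] for the weighted algorithm). Given a weighted graph and a vertex $v$, one can in polynomial time delete $v$ and add weighted edges between its neighbors such that:

1. For any two other vertices, the minimum weight of a cut separating them is unchanged.
2. The new weight of each cut $\partial Y$ is at most $\min\{d(Y),d(Y\cup\{v\})\}$.

Integer weights with even degrees keep this form under splitting off and under contraction. After one initial scaling, these operations therefore cause no growth of denominators.

Our main result is the following theorem.

**Theorem 7.** *Let $0<\epsilon\le1$. In a $(2+\epsilon)$-redundant network with $m$ edges, every vector has a $\beta$-repair with*
$$\beta=O\big((\theta/\epsilon)^8\log m\big).$$
*A repair with $\beta=O(\epsilon^{-8}\log^9m)$ can be computed in randomized polynomial time.*

Together with Lemma 1, this gives:

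**Corollary 8.** *For fixed $\delta>2$ and $0<\gamma<1/2$, there is a randomized polynomial time $(\frac1{1-2\gamma},O(\gamma^{-1}\log^9m))$-approximation algorithm for $\delta$-redundant undirected instances of MF-MQ.*

We will repair the edges in classes, from large minimum quantities to small ones. The first lemma splits the edges of one scale into four classes, each of which can be bypassed through the rest of the network. This is where $\delta>2$ is needed.

**Lemma 9.** *Let $0<\epsilon\le 1$, and let $F$ be a set of edges of weight 1 in a weighted graph. Suppose that every cut meeting $F$ has weight at least $2+\epsilon$. Then one can color $F$ with four colors in polynomial time such that every cut meeting $F$ contains either edges of two different colors, or edges outside $F$ of total weight at least $\eta:=\epsilon/12$.*

**Proof.** We use induction on the number $N$ of vertices and assume $F\neq\emptyset$.

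If some vertex is not incident to $F$, split it off. This preserves the hypothesis. Each cut of the old graph induces a cut of the new graph with the same edges of $F$ and no larger weight. A coloring for the new graph is thus valid for the old one.

Now let every vertex be incident to $F$. It suffices to find a set $S$ with $|S|\ge2$ and a coloring of the edges of $F$ inside $S$ such that the conclusion holds for all cuts that split $S$. We then contract $S$, and induction handles the other cuts.

*Case 1: $|F|\ge\frac43(N-1)$.* Replace each edge of $F$ by three copies. Let $S$ be a minimal set of at least two vertices that spans at least $4(|S|-1)$ copies. By minimality, every partition of $S$ into $j\ge2$ parts is crossed by at least $4(j-1)$ copies.

By the tree packing theorem of Tutte and Nash-Williams (cf. [20]), the copies contain four disjoint spanning trees of $S$. Each edge of $F$ is missed by at least one of them, and we color it with the index of such a tree. A cut splitting $S$ meets tree $i$ in an edge whose color is not $i$. Since this holds for every $i$, the cut contains two colors.

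*Case 2: $|F|<\frac43(N-1)$.* Let $N_2$ be the number of vertices incident to at most two edges of $F$. Counting degrees gives $3(N-N_2)+N_2<\frac83N$, so $N_2>N/6$. By the hypothesis, each of these vertices is incident to weight at least $\epsilon$ outside $F$. The total weight outside $F$ thus exceeds $\eta N$.

Let $S$ be a minimal set of at least two vertices that spans weight at least $\eta(|S|-1)$ outside $F$. By minimality, each bipartition of $S$ is crossed by weight at least $\eta$ outside $F$. Any coloring inside $S$ will do.

The sets $S$ can be found by submodular minimization, and the trees by matroid union [20]. □

The second lemma rounds the values on one class and routes the errors through the other edges. It requires connectivity only between the two ends of each rounded edge.

**Lemma 10.** *Let $H$ be a graph on at most $n$ vertices with edge weights $w$. Let $P$ be a set of additional edges such that $d(X)\ge1$ in $H$ whenever $X$ separates the ends of an edge of $P$. For any $r\in\mathbb Q^P$, there is a circulation $x$ in $H+P$ with*
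$$x_e\in r_e+\mathbb Z\ \text{ and }\ |x_e|\le1\quad(e\in P),\qquad\qquad|x_e|\le6\theta w_e\quad(e\in H).$$
*It can be computed in polynomial time with at most $n$ thin tree computations.*

**Proof.** For values $x$ on $P$, let $b(X)$ be the net flow they send out of $X$. By the max-flow min-cut theorem, it suffices to choose the values on $P$ such that
$$|b(X)|\le6\theta\,d(X)\qquad\text{for all }X. \tag{2}$$
We use induction on the number of vertices.

Let $A$ be a minimal nonempty vertex set with $d(A)\le1/2$, possibly the whole vertex set. It can be found by minimum cut computations. No edge of $P$ has exactly one end in $A$. Let $P_A$ be the set of edges of $P$ inside $A$.

For a set $X$ that splits $A$, let $i(X)$ be the weight between $X\cap A$ and $A\setminus X$. Then
$$2i(X)=d(X\cap A)+d(A\setminus X)-d(A).$$
By minimality of $A$, we have $i(X)\ge1/4$. If $X$ separates the ends of an edge of $P_A$, the first two terms on the right are at least 1, so $i(X)\ge3/4$.

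Hence, $A$ has a spanning tree $T$ with $|T\cap\partial X|\le4\theta\,i(X)$. Extend the values $-r_e$ on $P_A$ to a circulation $y$ in $T+P_A$. By flow integrality, there is an integer circulation $z$ with $\lfloor y\rfloor\le z\le\lceil y\rceil$. Put $x:=z-y$ on $P_A$.

Since $z-y$ is a circulation with entries in $[-1,1]$, the edges of $P_A$ contribute at most $4\theta\,i(X)$ to $b(X)$ in absolute value. They contribute nothing unless $X$ separates the ends of one of them. If $A$ is the whole vertex set, this proves (2).

Otherwise, contract $A$ and split off the contracted vertex. The resulting graph, with cut function $d'$, satisfies the hypothesis for $P\setminus P_A$. By induction, these edges contribute at most $6\theta\,d'(X\setminus A)$ in absolute value. If $X$ does not split $A$, then $d'(X\setminus A)\le d(X)$, and (2) follows.

If $X$ splits $A$, we may place the contracted vertex on the cheaper side of the cut, which gives
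$$d'(X\setminus A)\le d(X)-i(X)+\tfrac12d(A)\le d(X)-i(X)+\tfrac14 .$$
This is at most $d(X)$, which proves (2) when $P_A$ contributes nothing. In the remaining case, $i(X)\ge3/4$, and therefore
$$|b(X)|\le6\theta\big(d(X)-\tfrac23i(X)\big)+4\theta\,i(X)=6\theta\,d(X). \qquad\square$$

If the thin trees are sampled, we test (2) by a maximum flow computation and repeat the sampling when the test fails.

For the algorithm, let $\eta=\epsilon/12$ as before, and put
$$K:=\lceil12\theta/\eta\rceil,\qquad D:=4K+1,\qquad\Lambda:=K(4+\lceil\log_2m\rceil).$$

**Algorithm 1 (Repairing a Vector $g$).**

**Step 1:** For $j\ge0$, let $F_j:=\{e:D^{4j}\le q_e<D^{4j+4}\}$. For each nonempty $F_j$, apply Lemma 9 to the whole network with weights $\min\{u_e/D^{4j},1\}$. Denote the color classes by $F_{j,0},\dots,F_{j,3}$, and give $F_{j,i}$ the *amplitude* $D^{4j-i}$.

**Step 2:** Set $y:=\Lambda g$. Process the nonempty classes in order of decreasing amplitude. For a class $P$ of amplitude $a$:

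(a) Let $H$ consist of the edges $e\notin P$ with $u_e\ge\eta a/(2m)$, with weights $w_e:=2\min\{u_e,a\}/(\eta a)$.

(b) Apply Lemma 10 with $r_e:=\frac12-y_e/a$ for $e\in P$, and set $y:=y+ax$.

**Step 3:** Return $h:=y/\Lambda-g$.

**Proof of Theorem 7.** We first check that both lemmas apply. The ratio $\min\{u_e,a\}/a$ is nonincreasing in $a$. Redundancy thus implies that every cut meeting $F_j$ has weight at least $2+\epsilon$ in Step 1. The edges of $F_j$ have weight 1 there, since $u_e\ge q_e\ge D^{4j}$.

Let $P\subseteq F_j$ be a class of amplitude $a\le D^{4j}$. By Lemma 9 and the same monotonicity, every cut $\partial X$ meeting $P$ satisfies
$$\sum_{e\in\partial X\setminus P}\min\{u_e,a\}\ge\eta a .$$
The small edges omitted in Step 2(a) contribute at most $\eta a/2$. The cut therefore has weight at least 1 in $H$, as Lemma 10 requires.

By that lemma, an iteration of amplitude $a$ changes any value $y_e$ by at most
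$$K\min\{u_e,a\}, \tag{3}$$
and it leaves $y_e$ unchanged if $a>2mu_e/\eta$. All changes are circulations, so $h$ is a circulation.

Next, we bound $|h_e|$. The amplitudes are distinct powers of $D$. By (3), the iterations with $a\le u_e$ change $y_e$ by at most $2Ku_e$ in total. The number of iterations with $u_e<a\le2mu_e/\eta$ is at most $1+\log_D(2m/\eta)\le2+\log_2m$, and each changes $y_e$ by at most $Ku_e$. The total change is thus at most $\Lambda u_e$, which gives $|h_e|\le u_e$.

Finally, let $q_e>0$, and let $a$ be the amplitude of the class of $e$. Then $q_e<D^7a$. Directly after this class has been processed, $y_e\in a(\mathbb Z+\frac12)$, so $|y_e|\ge a/2$. By (3), all later iterations together change $y_e$ by at most $Ka/(D-1)=a/4$. Consequently,
$$|g_e+h_e|=\frac{|y_e|}{\Lambda}\ge\frac{a}{4\Lambda}\ge\frac{q_e}{4D^7\Lambda}.$$
Since $4D^7\Lambda=O((\theta/\epsilon)^8\log m)$, this proves the first claim. The second follows with $\theta=O(\log n)$, as there are at most $m$ nonempty classes and we may assume $n\le 2m$. □

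Theorem 7 also applies to flows with prescribed supplies and demands. If $g$ is such a flow within the capacities and $h$ is a $\beta$-repair of $g/\gamma$, then $g+\gamma h$ meets the same supplies and demands exactly. Its absolute values lie between $\gamma q_e/\beta$ and $(1+\gamma)u_e$.

## 5. Weighted Nowhere-Zero Flows

Let $G$ be an undirected graph with positive rational edge weights $w$. We call the weights *$\delta$-spread* if no edge has more than $1/\delta$ of the weight of a cut containing it. Let $\beta(G,w)$ be the least $\beta$ for which some circulation $f$ satisfies
$$w_e/\beta\le|f_e|\le w_e\qquad\text{for all }e. \tag{4}$$
By Hoffman's circulation theorem, (4) is solvable exactly if $G$ has an orientation in which the weights entering and leaving each vertex set differ by a factor of at most $\beta$.

For equal weights, 2-spread means bridgeless, and Seymour's theorem gives $\beta(G,w)\le5$. General weights behave differently.

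**Theorem 11.** *Let $m$ denote the number of edges of $G$.*

*(a) For 2-spread weights, $\beta(G,w)\le m$. There are arbitrarily large examples with $\beta(G,w)=\Omega(m/\log m)$.*

*(b) For fixed $\delta>2$ and $\delta$-spread weights, $\beta(G,w)\le\log m\,(\log\log m)^{O(1)}$. For every fixed $\delta$, there are arbitrarily large planar examples with $\beta(G,w)=\Omega(\log m)$.*

**Proof.** For $2\le\delta\le3$, the network with $q=u=w$ is $\delta$-redundant if $w$ is $\delta$-spread. To see this, take a cut through $e$ with exactly $j$ edges of weight at least $w_e$. If $j\ge3$, the condition is clear. If $j\le2$, applying spread to the heaviest edge shows that the edges lighter than $e$ have total weight at least $(\delta-j)w_e$.

The upper bounds now follow by repairing $g=0$, using Theorem 2 for (a), and Theorem 7 with the value of $\theta$ from [16] for (b).

For the lower bound in (a), take two ramps of width 1 from $a$ to $b$ with $U=M^2$, and concatenate their main paths to a cycle. Use the capacities as weights. The standard flows with factors $1$ and $-1$ on the two ramps form a circulation within the capacities that saturates every edge of the first ramp. By symmetry, every edge is saturated by some circulation, so the weights are 2-spread.

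Suppose that $f$ satisfies (4) with $\beta<M$. Let $X$ consist of $a$ and the inner vertices with port $a$. Then $\partial X$ consists of the two peaks and two edges of weight $M$. By Lemma 3, both peaks carry flow across this cut in the same direction. Thus, $2M^2/\beta\le2M$, a contradiction. Since $m=O(M\log M)$, the bound follows.

For the lower bound in (b), let $\kappa:=\lceil\delta\rceil$. We define *cables* of size $\sigma$ between two vertices $a$ and $b$.

- A cable of level 0 consists of $\kappa$ parallel edges of weight $\sigma/\kappa$.
- A cable of level $l\ge1$ has two new vertices $c,d$, an edge $cd$ of weight $\sigma/\kappa$, and four cables of level $l-1$ and size $\sigma/2$ that join the pairs $ac$, $cb$, $ad$, and $db$.

By induction, every cut separating the ends of a cable has weight at least its size. A cut through $cd$ separates the ends of at least two of the four smaller cables, so it has weight at least $\sigma$. Hence, a cable of level $L$ is $\kappa$-spread. It is planar and has at most $(\kappa+1)4^L$ edges.

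Let $f$ satisfy (4). Suppose that a cable of size $\sigma$ and positive level transports $\phi$ units from $a$ to $b$, and that its edge $cd$ carries $\psi$ units. Then the cables $ac$ and $db$ together transport $\phi+\psi$, and the other two together transport $\phi-\psi$. One of the four therefore transports at least $(|\phi|+|\psi|)/2$ in absolute value. Its ratio of flow to size is at least $|\phi|/\sigma+1/(\kappa\beta)$.

Descending $L$ levels, we reach a cable of level 0 whose ratio is at least $L/(\kappa\beta)$. This ratio is at most 1, so $\beta\ge L/\kappa$. □

Any constant bound on $\theta$, which is the assertion of the strong thin tree conjecture, turns (b) into $\Theta(\log m)$.

## 6. Hardness for Networks with Redundancy

Theorem 11 concerns circulations that use every edge. We now show that a polylogarithmic violation is also necessary for MF-MQ, where edges may stay unused.

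**Theorem 12.** *Fix $\delta>2$, and consider $\delta$-redundant undirected instances of MF-MQ. Unless P = NP, there is no polynomial time $(\alpha,\beta)$-approximation algorithm with constant $\alpha$ and $\beta$. Moreover, there is a $c>0$ such that no polynomial time $((\log m)^c,(\log m)^c)$-approximation algorithm exists unless NP ⊆ QP.*

**Proof.** We may assume that $\delta$ is an integer. A label cover instance consists of a bipartite graph with $k$ edges, at most $R$ labels per vertex, and a set of allowed label pairs for each edge.

By the PCP theorem and parallel repetition [21, 22], for every $r\ge1$, a SAT formula of size $N$ can be transformed in time $N^{O(r)}$ into such an instance with $R=2^{O(r)}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $2^{-r}k$ edges. Choose the least $r$ with $2^r\ge2(8\delta\beta)^2$.

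By repeating edges, we may assume that each vertex $v$ has degree $d_v\ge\delta$. We also repeatedly delete labels that occur in no allowed pair of some incident edge. If a vertex loses all its labels, the formula is unsatisfiable, so we assume that this does not happen.

*The basic network.* An edge of capacity 1 and minimum quantity zero is called *free*. The network $\Gamma$ has vertices $s$ and $t$, the vertices $v$ of the label cover instance, and a vertex $(v,a)$ for each label $a$ of $v$. Its edges are as follows.

- Each left vertex $x$ is joined to $s$ by $2d_x$ free edges. Each right vertex $y$ is joined to $t$ by $2d_y$ free edges.
- Each $v$ is joined to each $(v,a)$ by a *label edge* of capacity $2d_v$ and minimum quantity $d_v/\delta$.
- For each edge $xy$ and each allowed pair $(a,b)$, there is a path $s,(y,b),(x,a),t$ of three free edges. This is the standard undirected simulation of an arc from $(x,a)$ to $(y,b)$.

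Let $Z$ be the number of these paths, so $k\le Z\le R^2k$, and put $\Phi:=Z+2k$.

Send one unit along each of the $Z$ paths. Then choose one allowed pair for each edge $xy$, and send two more units along $s,x,(x,a),(y,b),y,t$. This gives a flow of value $\Phi$ within the capacities, with value $\pm1$ on every free edge. If the pairs come from a labeling, the flow also satisfies the minimum quantities.

*Claim.* Let $\mu:=1/(4R^2+8)$, and suppose that the formula is unsatisfiable. Consider a flow of value $\Phi$ in $\Gamma$, not necessarily within the capacities, in which each label edge $e$ carries zero or at least $q_e/\beta$ in absolute value. Then some free edge carries more than $1+\mu$ in absolute value.

Suppose not. Call a left label $(x,a)$ *open* if it receives positive flow from $x$, and a right label $(y,b)$ open if it sends positive flow to $y$. Call $v$ *heavy* if the edges to its open labels carry more than $8d_v$ in total, and *light* otherwise.

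A light vertex has at most $8\delta\beta$ open labels. Consider the labeling that picks one of them uniformly at random for each light vertex that has one. It shows that at most $(8\delta\beta)^22^{-r}k\le k/2$ allowed pairs join open labels of light vertices.

Let $\Delta$ be the total degree of the heavy left vertices. Consider the cut whose sink side consists of $t$, these vertices, and their non-open labels. It contains $\Phi+2\Delta$ free edges, and its label edges carry at least $8\Delta$ units toward the source side. Hence,
$$\Phi\le(1+\mu)(\Phi+2\Delta)-8\Delta,$$
which gives $\Delta\le\mu\Phi/4$. By symmetry, the same bound holds on the right.

Now consider the cut whose source side consists of:

- $s$,
- the light left vertices and their open labels,
- the heavy right vertices and all their labels,
- the non-open labels of light right vertices.

No label edge carries flow out of this set. Each of the $Z$ paths crosses the cut once, except that a path through two open labels of light vertices crosses it three times. The heavy vertices contribute at most $\mu\Phi$ further free edges. Therefore,
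$$\Phi\le(1+\mu)(Z+k+\mu\Phi)\le\Phi+3\mu\Phi-k .$$
Since $3\mu\Phi<k$, this is a contradiction, and the claim follows.

*Amplification.* Let $\Gamma_0$ be a single free edge. To obtain $\Gamma_L$, replace each free edge of $\Gamma$ by a copy of $\Gamma_{L-1}$, and divide all capacities and minimum quantities by $\Phi$. By induction, the maximum flow value of $\Gamma_L$ without minimum quantities is 1. If the formula is satisfiable, then $\mathsf{OPT}=1$.

If it is unsatisfiable, take a $\beta$-feasible flow of value $\phi\neq0$ in $\Gamma_L$. Regard each copy of $\Gamma_{L-1}$ as an edge, and multiply the flow by $\Phi/\phi$. Since $|\phi|\le1$, the claim applies. Some copy thus carries more than $(1+\mu)|\phi|$ times its capacity. By induction, $|\phi|\le(1+\mu)^{-L}$. We choose $L=O(\mu^{-1}\log(2\alpha))$ such that this is less than $1/\alpha$.

*Redundancy.* In $\Gamma$, each of the pairs $\{x,s\}$, $\{s,t\}$, and $\{t,(x,a)\}$ is joined by at least $d_x$ edge-disjoint paths of free edges. Every cut through the label edge of $(x,a)$ therefore contains at least $d_x$ free edges.

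At every level of $\Gamma_L$, measured in the scale of that level, each of these free edges has been replaced by a network that contributes capacity at least 1 to the cut. This remains true when capacities are truncated at $d_x/\delta\ge1$. The right side is symmetric, so $\Gamma_L$ is $\delta$-redundant.

*Size.* The network has size $N^{O(rL)}$, which is polynomial for constant $\alpha$ and $\beta$. For $\alpha=\beta=\lceil\log N\rceil$, we have $rL=\beta^{O(1)}$. The size is then quasi-polynomial, and $\log m\le\beta^{O(1)}$. This proves both statements. □

## 7. Future Research

For networks with redundancy, the exponent of the logarithm remains to be determined. A direct proof of Lemma 10 with a constant in place of $\theta$ would give $O(\log m)$ for fixed $\delta>2$. For general undirected networks, we leave a gap between $m^{1-\epsilon}$ and $m^2$ for computing a flow. For directed networks, Theorem 6 does not exclude any fixed exponent. Finally, our algorithms add circulations without regard to their cost, and we do not know which guarantees are possible for minimum cost flows in networks with redundancy.

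## References

[1] S. O. Krumke, C. Thielen, The generalized assignment problem with minimum quantities, European Journal of Operational Research 228 (1) (2013) 46–55.

[2] S. O. Krumke, C. Thielen, Minimum cost flows with minimum quantities, Information Processing Letters 111 (11) (2011) 533–537.

[3] C. Thielen, S. Westphal, Complexity and approximability of the maximum flow problem with minimum quantities, Networks 62 (2) (2013) 125–131.

[4] H. G. Seedig, Network flow optimization with minimum quantities, in: Operations Research Proceedings 2010, Springer, 2011, pp. 295–300.

[5] A. Bar-Noy, G. Rabanca, Tight approximation bounds for the seminar assignment problem, in: Proceedings of WAOA, 2016, pp. 170–182.

[6] A. Arulselvan, Á. Cseh, M. Groß, D. F. Manlove, J. Matuschke, Matchings with lower quotas: Algorithms and complexity, Algorithmica 80 (2018) 185–208.

[7] F. Jaeger, Flows and generalized coloring theorems in graphs, Journal of Combinatorial Theory, Series B 26 (1979) 205–216.

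[8] P. D. Seymour, Nowhere-zero 6-flows, Journal of Combinatorial Theory, Series B 30 (1981) 130–135.

[9] F. Jaeger, N. Linial, C. Payan, M. Tarsi, Group connectivity of graphs: A nonhomogeneous analogue of nowhere-zero flow properties, Journal of Combinatorial Theory, Series B 56 (1992) 165–182.

[10] K. Chandrasekaran, S. Liu, R. Ravi, Minimum cost nowhere-zero flows and cut-balanced orientations, in: Proceedings of ICALP, 2025.

[11] L. A. Goddyn, Some open problems I like, problem list, 2004.

[12] C. Chekuri, F. B. Shepherd, Approximate integer decompositions for undirected network design problems, SIAM Journal on Discrete Mathematics 23 (2009) 163–177.

[13] D. Marx, Completely inapproximable monotone and antimonotone parameterized problems, Journal of Computer and System Sciences 79 (2013) 144–151.

[14] K. Ball, The plank problem for symmetric bodies, Inventiones Mathematicae 104 (1991) 535–543.

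[15] J. Chen, X. Huang, I. A. Kanj, G. Xia, Strong computational lower bounds via parameterized complexity, Journal of Computer and System Sciences 72 (2006) 1346–1367.

[16] N. Anari, S. Oveis Gharan, Effective-resistance-reducing flows, spectrally thin trees, and asymmetric TSP, in: Proceedings of FOCS, 2015, pp. 20–39.

[17] D. R. Karger, Random sampling in cut, flow, and network design problems, Mathematics of Operations Research 24 (1999) 383–413.

[18] W. Mader, A reduction method for edge-connectivity in graphs, Annals of Discrete Mathematics 3 (1978) 145–164.

[19] A. Frank, Augmenting graphs to meet edge-connectivity requirements, SIAM Journal on Discrete Mathematics 5 (1992) 25–53.

[20] A. Schrijver, Combinatorial Optimization, Springer, 2003.

[21] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, Journal of the ACM 45 (1998) 501–555.

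[22] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998) 763–803.
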